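\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,algorithm,algorithmic}
\newcommand{\IM}{\operatorname{im}}
\newcommand{\Rank}{\operatorname{rank}}
\newcommand{\SPAN}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathrm{T}}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Problem}{Problem}

\title{Moment Matching with A Priori Error Bounds for Quadratically Stable LPV State-Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a moment matching method with an a priori error bound for quadratically stable discrete-time linear parameter-varying (LPV) models that depend affinely on a bounded scheduling variable. The method matches all sub-Markov parameters up to any prescribed length, needs no rank condition, and preserves quadratic stability. It adds $k$ states to the reachability and observability Krylov spaces. Its induced $\ell_2$ error is at most twice the sum of all but the $k$ largest singular values of a pair of Gramians, times a factor that decays geometrically with the matched length. Examples show that, in the worst case, neither the order, nor the constant two, nor the exponent of the decay can be improved. For models that are not quadratically stable, the bound holds in an exponentially weighted norm.
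\end{abstract}

\section{INTRODUCTION}

This paper concerns order reduction of linear parameter-varying state-space (\emph{LPV-SS}) representations
\begin{equation}\label{eq:sys}
\Sigma\left\{\begin{aligned}
x(t+1)&=A(p(t))x(t)+B(p(t))u(t)\\
y(t)&=C(p(t))x(t),
\end{aligned}\right.
\end{equation}
with state $x(t)\in\R^n$, input $u(t)\in\R^{n_u}$, output $y(t)\in\R^{n_y}$ and $x(0)=0$. The scheduling signal $p(t)$ moves arbitrarily in a bounded set $\mathbb P\subset\R^{n_p}$ with non-empty interior. The dependence on it is affine,
\[
A(p)=A_0+\sum_{i=1}^{n_p}A_ip_i,
\]
and likewise for $B(p)$ and $C(p)$.

Ba\c{s}tu\u{g} et al.\ \cite{source} reduce \eqref{eq:sys} by a projection that keeps the first coefficients of the impulse response, called sub-Markov parameters. Let $r_N$ be the dimension of the $N$-partial reachability space and $s_N$ the codimension of the $N$-partial unobservability space. Theorems 1 and 2 of \cite{source} match the parameters of length up to $N$, using $r_N$ and $s_N$ states respectively. Theorem 3 of \cite{source} matches those of length up to $2N$, using $r_N$ states, under a rank condition. These theorems do not control the error beyond the matched horizon, and \cite{source} names this as the main drawback of the method.

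\textbf{Contribution of the paper}
Let $\Sigma$ be quadratically stable. Then it has Gramians with some decay rate $\rho<1$ (Definition \ref{def:gram}). Let $\sigma_1\ge\dots\ge\sigma_n$ be their singular values. For all $k<n$ and all $N,M$, we construct a quadratically stable affine model $\bar\Sigma$ of order at most $k+r_N+s_M$. It matches all sub-Markov parameters of length up to $N+M+1$, and its output satisfies
\begin{equation}\label{eq:intro}
\|y-\bar y\|_{\ell_2}\le 2\rho^{N+M+2}\Big(\sum_{i>k}\sigma_i\Big)\|u\|_{\ell_2}
\end{equation}
for every input and every scheduling signal (Theorem \ref{th:main}). No rank condition is needed. The one-sided cases with $k=0$ have exactly the orders of \cite{source}, so there stability and the bound cost no extra states.

We also show that \emph{any} approximant of order $k$, whose error is certified to be at most $\varepsilon$ by a quadratic storage function, can be turned into a moment matching model of order at most $k+r_N+s_M$ and error at most $2\varepsilon$ (Theorem \ref{th:upgrade}). The order and the factor $2$ in both results, and the exponent in \eqref{eq:intro}, are each optimal in the worst case. This holds among all reduced LPV-SS models, whether or not they are projections (Theorem \ref{th:sharp}).

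\textbf{Motivation}
A model used for control should be accurate over short horizons and remain reliable over long ones. Moment matching provides only the first property: the two-sided projection of \cite{source} can turn a stable system into an unstable one (Example \ref{ex:unstable}). Balanced truncation provides only the second, since in general it matches no sub-Markov parameter.

Moment matching has been developed for more flexible selections of parameters in switched and bilinear systems \cite{switched,bilinear}, and for LPV interpolation in the Loewner framework \cite{loewner}. The underlying realization theory is given in \cite{realization}. The twice-the-tail bound for balanced truncation is known for linear time-invariant (LTI), LPV, uncertain, time-varying and switched systems \cite{glover,wood,bdg,sandberg,btswitched}. For LTI systems there are also a posteriori bounds for Krylov methods \cite{panzer}, a stable Krylov method with a global bound based on Fourier truncation \cite{fourier}, and a theory of stable interpolants of bounded degree \cite{karlsson}. We know of no earlier LPV result that combines prescribed matching with the bound of balanced truncation.

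Our proof uses several known ideas. Gramians with a repeated smallest singular value appear in \cite{hinrichsen}, and they characterize certified approximants \cite{kavranoglu,bdg}. The storage function in Lemma \ref{lem:flat} is the one used for balanced truncation in \cite{sandberg,btswitched}. Cones closed under sums and inverses were studied in connection with Lyapunov inequalities in \cite{cohen}. The new step is Lemma \ref{lem:add}. It merges all neglected singular values into a single one, equal to their sum, without changing the balanced coordinates. As a result, any directions can be added to a balanced truncation without losing its error bound.

Compared with \cite{source}, the method has three costs:
\begin{itemize}
\item a pair of Gramians has to be computed;
\item without quadratic stability, we bound only an exponentially weighted error;
\item two-sided matching may use $r_N+s_N$ Krylov directions instead of $r_N$.
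\end{itemize}
Section \ref{sec:ex} shows that the additional directions are necessary for such a bound. It also shows that exponential stability of $\Sigma$ does not suffice for a stable model of the stated order.

\textbf{Outline:}
Section \ref{sec:def} introduces the error measure and the Gramians. Section \ref{sec:pre} collects two facts about matching and states the problem. Section \ref{sec:main} contains the main theorems and the algorithm. Section \ref{sec:ex} gives examples and lower bounds.

\section{DISCRETE-TIME LPV-SS REPRESENTATIONS}\label{sec:def}

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|x|_X^2=x^\tp Xx$ for $X>0$. The order of \eqref{eq:sys} is $\dim\Sigma=n$. A model of order zero has zero output. Matrices and signals of a second representation $\bar\Sigma$ carry a bar.

\begin{Definition}[Error]
For $\mu>0$, let $d_\mu(\Sigma,\bar\Sigma)$ be the least $\gamma\ge0$ such that
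\[
\sum_{t=0}^{t_f}\mu^{-2(t-1)}|y(t)-\bar y(t)|^2\le\gamma^2\sum_{t=0}^{t_f}\mu^{-2t}|u(t)|^2
\]
for all inputs, scheduling signals and horizons $t_f$. If there is no such $\gamma$, put $d_\mu=\infty$.
\end{Definition}

Thus $d_1$ is the worst-case induced $\ell_2$ norm of the error. Rescaling $x(t)$ by $\mu^{-(t-1)}$ and $u(t)$ by $\mu^{-t}$ shows that $d_\mu$ is the value of $d_1$ after $A$ and $\bar A$ are divided by $\mu$.

We call $\Sigma$ \emph{quadratically stable} if there are $X>0$ and $\rho_0<1$ with
\begin{equation}\label{eq:qs}
|A(p)x|_X\le\rho_0|x|_X\quad\text{for all }x\text{ and all }p\in\mathbb P.
\end{equation}
This implies \emph{exponential stability}, meaning that products of $m$ matrices $A(p)$ decay exponentially in $m$, uniformly in the scheduling.

\begin{Definition}[Gramians]\label{def:gram}
Let $\rho>0$ and $\tilde A(p)=A(p)/\rho$. Matrices $P,Q>0$ are \emph{$\rho$-Gramians} of $\Sigma$ if, for all $p\in\mathbb P$,
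\begin{equation}\label{eq:gram}
\begin{aligned}
\tilde A(p)P\tilde A(p)^\tp+B(p)B(p)^\tp&\le P,\\
\tilde A(p)^\tp Q\tilde A(p)+C(p)^\tp C(p)&\le Q.
\end{aligned}
\end{equation}
Their \emph{singular values} $\sigma_1\ge\dots\ge\sigma_n>0$ are the square roots of the eigenvalues of $PQ$.
\end{Definition}

We often omit the argument $p$. The first inequality says that $P^{-1/2}[\,\tilde AP^{1/2}\ \ B\,]$ is a contraction. Hence \eqref{eq:gram} is equivalent to
\begin{align}
|\tilde Ax+Bu|_{P^{-1}}^2&\le|x|_{P^{-1}}^2+|u|^2,\label{eq:P}\\
|\tilde Ax|_Q^2+|Cx|^2&\le|x|_Q^2\label{eq:Q}
\end{align}
for all $x,u,p$.

For $\rho=1$ these are the usual generalized Gramians. If \eqref{eq:qs} holds with some $\rho_0<\rho$, then $(cX^{-1},cX)$ are $\rho$-Gramians for large $c$, because $\mathbb P$ is bounded. So \emph{every} representation \eqref{eq:sys} has $\rho$-Gramians for large $\rho$. In view of \eqref{eq:Q}, it has them for some $\rho<1$ exactly when it is quadratically stable.

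A constant change of basis makes $P=Q=\diag(\sigma_1,\dots,\sigma_n)$. Such coordinates are called \emph{balanced}.

\section{MODEL REDUCTION OF LPV-SS REPRESENTATIONS: PRELIMINARIES}\label{sec:pre}

We use the terminology of \cite{source}. The \emph{sub-Markov parameters of length $m\ge0$} are the matrices
\[
C_qA_{j_1}\cdots A_{j_m}B_{q_0},\qquad q,q_0,j_1,\dots,j_m\in\{0,\dots,n_p\}.
\]
We call $\bar\Sigma$ a \emph{$K$-partial realization} of $\Sigma$ if the two have the same sub-Markov parameters of all lengths $m\le K$. The partial reachability and unobservability spaces are
\begin{align*}
\mathscr R_N&=\sum_{m\le N}\ \sum_{q,j_1,\dots,j_m}\IM(A_{j_1}\cdots A_{j_m}B_q),\\
\mathscr O_M&=\bigcap_{m\le M}\ \bigcap_{q,j_1,\dots,j_m}\ker(C_qA_{j_1}\cdots A_{j_m}).
\end{align*}
Put $r_N=\dim\mathscr R_N$ and $s_M=n-\dim\mathscr O_M$. To include one-sided matching we allow the index $-1$, with $\mathscr R_{-1}=\{0\}$ and $\mathscr O_{-1}=\R^n$. The rank condition of \cite[Theorem 3]{source} is equivalent to
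\begin{equation}\label{eq:rank}
\R^n=\mathscr R_N\oplus\mathscr O_N.
\end{equation}
Throughout the paper,
\[
L=N+M+2.
\]
If $WV=I$, the \emph{projection} of $\Sigma$ by $(V,W)$ is the representation
\begin{equation}\label{eq:proj}
\bar A_i=WA_iV,\quad\bar B_i=WB_i,\quad\bar C_i=C_iV.
\end{equation}
The first lemma is the standard Krylov argument; compare \cite{skelton,source}.

\begin{Lemma}[Matching]\label{lem:match}
If $\mathscr R_N\subseteq\IM V$ and $\ker W\subseteq\mathscr O_M$, then \eqref{eq:proj} is an $(L-1)$-partial realization of $\Sigma$.
\end{Lemma}
\begin{proof}
Let $\Pi=VW$. A parameter of $\bar\Sigma$ of length $m$ equals $C_q\Pi A_{j_1}\Pi\cdots A_{j_m}\Pi B_{q_0}$, with $m+1$ factors $\Pi$. Since $\Pi$ fixes $\mathscr R_N$, up to $N+1$ of these factors can be deleted successively from the right. Since $\IM(I-\Pi)=\ker W\subseteq\mathscr O_M$, up to $M+1$ can be deleted successively from the left. If $m+1\le L$, none remains.
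\end{proof}

The second lemma converts matching into geometric decay of the error. It is a form of the Schwarz lemma.

\begin{Lemma}[Decay]\label{lem:schwarz}
If $\bar\Sigma$ is an $(L-1)$-partial realization of $\Sigma$ and $\mu\ge\rho$, then
\[
d_\mu(\Sigma,\bar\Sigma)\le(\rho/\mu)^Ld_\rho(\Sigma,\bar\Sigma).
\]
\end{Lemma}
\begin{proof}
Fix the scheduling signal and the horizon, and write $y(t)-\bar y(t)=\sum_{s<t}E_{t,s}u(s)$. Each $E_{t,s}$ is a linear combination of differences of sub-Markov parameters of length $t-s-1$. It therefore vanishes when $t-s-1<L$.

Let $E(z)$ be the strictly lower block triangular matrix with blocks $z^{t-s-1}E_{t,s}$. Then $z^{-L}E(z)$ is a matrix polynomial. The norm $\|E(z)\|$ depends only on $|z|$, because changing the argument of $z$ multiplies $E(z)$ on each side by a diagonal unitary matrix. The maximum principle on the disc $|z|\le1/\rho$ gives
\[
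\mu^L\|E(1/\mu)\|\le\rho^L\|E(1/\rho)\|.
\]
Finally, $d_\mu$ is the supremum of $\|E(1/\mu)\|$ over all scheduling signals and horizons, and likewise for $d_\rho$.
\end{proof}

These two lemmas reduce our task to the following.

\begin{Problem}\label{prob}
Given $\rho$-Gramians of $\Sigma$, find a projection of small order that satisfies the inclusions of Lemma \ref{lem:match}, has $\rho$-Gramians, and obeys an a priori bound on $d_\rho(\Sigma,\bar\Sigma)$.
\end{Problem}

\section{MODEL REDUCTION OF LPV-SS REPRESENTATIONS WITH ERROR BOUNDS}\label{sec:main}

We first treat Gramians for which all but $k$ singular values equal the same number $\varepsilon$. We then construct such Gramians, which leads to the main theorems and the algorithm.

\begin{Lemma}[Enlarging the subspace]\label{lem:flat}
Let $(P,Q)$ be $\rho$-Gramians of $\Sigma$, let $\varepsilon>0$, and put $\Delta=Q-\varepsilon^2P^{-1}$. Let $V$ be any matrix of full column rank with
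\[
\IM(Q^{-1}\Delta)\subseteq\IM V,
\]
and let $W=(V^\tp QV)^{-1}V^\tp Q$. Then the projection $\bar\Sigma$ has $\rho$-Gramians, and $d_\rho(\Sigma,\bar\Sigma)\le2\varepsilon$.
\end{Lemma}
\begin{proof}
Put $Z=\varepsilon^2P^{-1}$. The matrix $\Pi=VW$ is the $Q$-orthogonal projector onto $\IM V$. Any $w\in\ker\Pi$ is $Q$-orthogonal to $\IM(Q^{-1}\Delta)$, so $\Delta w=0$. Thus
\begin{equation}\label{eq:same}
Qw=Zw\quad\text{for all }w\in\ker\Pi.
\end{equation}
It follows that $\Pi$ is also $Z$-orthogonal, and so it increases neither $|\cdot|_Q$ nor $|\cdot|_{P^{-1}}$. Since
\[
V(\rho^{-1}\bar A\bar x+\bar Bu)=\Pi(\tilde AV\bar x+Bu),
\]
inequalities \eqref{eq:P} and \eqref{eq:Q} hold for $\bar\Sigma$ with $\bar P=(V^\tp P^{-1}V)^{-1}$ and $\bar Q=V^\tp QV$.

Now divide $A$ and $\bar A$ by $\rho$, and drive both systems by the same input and scheduling signal. A superscript $+$ denotes the next time instant. Put
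\begin{gather*}
\xi=V\bar x,\qquad e=x-\xi,\qquad g=x+\xi,\\
w=(I-\Pi)(\tilde A\xi+Bu).
\end{gather*}
Then $y-\bar y=Ce$, and
\[
\tilde Ae=e^+-w,\qquad\tilde Ag+2Bu=g^++w.
\]
Using \eqref{eq:same}, we obtain
\begin{multline*}
|\tilde Ae|_Q^2+|\tilde Ag+2Bu|_Z^2=|e^+|_Q^2+|g^+|_Z^2\\
+2w^\tp Q(g^+-e^+)+2|w|_Q^2.
\end{multline*}
The mixed term vanishes, because $g^+-e^+=2\xi^+\in\IM V$. Bounding the left side by \eqref{eq:P} and \eqref{eq:Q} gives
\[
|e^+|_Q^2+|g^+|_Z^2+|y-\bar y|^2\le|e|_Q^2+|g|_Z^2+4\varepsilon^2|u|^2.
\]
Summing over time, with $e(0)=g(0)=0$, proves the bound.
\end{proof}

The lemma is useful only if $\Delta$ has small rank. When the singular values are distinct, its rank is at least $n-1$. We therefore modify the Gramians.

Call a diagonal matrix $T>0$ \emph{$\tau$-admissible} if $(\tau T^{-1},\tau T^{-1})$ are $\rho$-Gramians of $\Sigma$. For diagonal $T,T'>0$ define
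\[
T*T'=(T+T')(I+TT')^{-1}.
\]
If $T$ or $T'$ has the entry $1$ in some diagonal position, then so does $T*T'$.

\begin{Lemma}[Addition rule]\label{lem:add}
If $T$ is $\tau$-admissible and $T'$ is $\tau'$-admissible, then $T*T'$ is $(\tau+\tau')$-admissible.
\end{Lemma}
\begin{proof}
Write both inequalities in \eqref{eq:gram} in the form \eqref{eq:P}. This shows that $T$ is $\tau$-admissible if and only if
\begin{equation}\label{eq:adm}
\begin{aligned}
|\tilde Ax+Bu|_T^2&\le|x|_T^2+\tau|u|^2,\\
|\tilde A^\tp x+C^\tp v|_T^2&\le|x|_T^2+\tau|v|^2
\end{aligned}
\end{equation}
for all $x,u,v,p$. These conditions are linear in $(T,\tau)$. Hence $T+T'$ is $(\tau+\tau')$-admissible.

Let $\mathcal K$ be the set of $X>0$ such that $\tilde A^\tp X\tilde A\le X$ and $\tilde AX\tilde A^\tp\le X$ for all $p$. It is closed under sums and positive multiples. It is also closed under inversion, since
\begin{align*}
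\tilde A^\tp X\tilde A\le X&\iff\|X^{1/2}\tilde AX^{-1/2}\|\le1\\
&\iff\tilde AX^{-1}\tilde A^\tp\le X^{-1},
\end{align*}
and the same holds with $\tilde A^\tp$ in place of $\tilde A$. Taking $u=0$ and $v=0$ in \eqref{eq:adm} gives $T,T'\in\mathcal K$. Therefore $(T^{-1}+T'^{-1})^{-1}\in\mathcal K$.

Adding an element of $\mathcal K$ to both Gramians preserves \eqref{eq:gram}. The claim now follows on multiplying the identity
\[
(T*T')^{-1}=(T+T')^{-1}+(T^{-1}+T'^{-1})^{-1}
\]
by $\tau+\tau'$.
\end{proof}

We can now solve Problem \ref{prob}. Let $e_1,\dots,e_n$ be the coordinate vectors.

\begin{Theorem}\label{th:main}
Let $\Sigma$ be written in coordinates that balance a pair of $\rho$-Gramians. Let $0\le k<n$, and let $\varepsilon$ be the sum of the distinct numbers among $\sigma_{k+1},\dots,\sigma_n$. For $N,M\ge-1$, choose $V$ with $V^\tp V=I$ and
\begin{equation}\label{eq:V}
\IM V=\SPAN\{e_1,\dots,e_k\}+\mathscr R_N+\mathscr O_M^\perp.
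\end{equation}
Then the projection $\bar\Sigma$ of $\Sigma$ by $(V,V^\tp)$ has the following properties.
\begin{itemize}
\item[(i)] $\dim\bar\Sigma\le k+r_N+s_M$.
\item[(ii)] $\bar\Sigma$ is an $(N+M+1)$-partial realization of $\Sigma$.
\item[(iii)] $\bar\Sigma$ has $\rho$-Gramians. In particular, it is quadratically stable if $\rho<1$.
\item[(iv)] For every $\mu\ge\rho$,
\[
d_\mu(\Sigma,\bar\Sigma)\le2\varepsilon\,(\rho/\mu)^{N+M+2}.
\]
\end{itemize}
\end{Theorem}
\begin{proof}
Part (i) is immediate. Part (ii) follows from Lemma \ref{lem:match}, because $\ker V^\tp=(\IM V)^\perp\subseteq\mathscr O_M$.

Let $D=\diag(\sigma_1,\dots,\sigma_n)$, and let $\tau_1,\dots,\tau_\nu$ be the distinct numbers among $\sigma_{k+1},\dots,\sigma_n$. Since $(D,D)$ are $\rho$-Gramians, $\tau_jD^{-1}$ is $\tau_j$-admissible. By Lemma \ref{lem:add}, the matrix
\[
T=(\tau_1D^{-1})*(\tau_2D^{-1})*\cdots*(\tau_\nu D^{-1}),
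\]
evaluated from left to right, is $\varepsilon$-admissible. For each $i>k$, one of the factors has $i$th diagonal entry $1$, so $T_{ii}=1$. Thus $\Lambda=\varepsilon T^{-1}$ has the form
\[
\Lambda=\diag(\lambda_1,\dots,\lambda_k,\varepsilon,\dots,\varepsilon),
\]
and $(\Lambda,\Lambda)$ are $\rho$-Gramians.

We apply Lemma \ref{lem:flat} to this pair. The matrices $\Lambda^{-1}\Delta=I-\varepsilon^2\Lambda^{-2}$ and $\Lambda-\varepsilon I$ both map into $\SPAN\{e_1,\dots,e_k\}\subseteq\IM V$. The first inclusion is the hypothesis of the lemma. The second shows that $\IM V$ is invariant under $\Lambda$. Hence $\Lambda V=V(V^\tp\Lambda V)$, and
\[
(V^\tp\Lambda V)^{-1}V^\tp\Lambda=V^\tp.
\]
So the projection in Lemma \ref{lem:flat} is $\bar\Sigma$. This gives (iii) and $d_\rho\le2\varepsilon$. Lemma \ref{lem:schwarz} then gives (iv).
\end{proof}

For $\rho\le1$, taking $\mu=1$ in (iv) yields \eqref{eq:intro}.

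\begin{Remark}[Special cases]
For $k=0$ and $M=-1$, the model $\bar\Sigma$ is that of \cite[Theorem 1]{source} with a particular choice of left inverse. For $k=0$ and $N=-1$, it is that of \cite[Theorem 2]{source} with a particular right inverse. For $N=M\ge0$, it is a $(2N+1)$-partial realization, whether or not \eqref{eq:rank} holds. For $N=M=-1$ and $\rho=1$, we recover balanced truncation and its classical bound.
\end{Remark}

The balanced truncation bound can be conservative. The next theorem allows any certified approximant to take its place.

\begin{Definition}[Certified approximant]
Let $A_a,B_a,C_a,D_a$ be the matrices of a system of order $k$, with arbitrary dependence on $p$. It is a \emph{$(\rho,\varepsilon)$-certified approximant} of $\Sigma$, where $\varepsilon>0$, if there is $X>0$ such that
\begin{multline}\label{eq:cert}
\left|\begin{bmatrix}\rho^{-1}Ax+Bu\\ \rho^{-1}A_ax_a+B_au\end{bmatrix}\right|_X^2+|Cx-C_ax_a-D_au|^2\\
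\le\left|\begin{bmatrix}x\\x_a\end{bmatrix}\right|_X^2+\varepsilon^2|u|^2
\end{multline}
for all $x,x_a,u$ and all $p\in\mathbb P$.
\end{Definition}

For $\rho=1$, this is the usual quadratic certificate that the induced $\ell_2$ error is at most $\varepsilon$.

\begin{Theorem}\label{th:upgrade}
Suppose that $\Sigma$ has a $(\rho,\varepsilon)$-certified approximant of order $k$. Then for all $N,M\ge-1$ there is a projection $\bar\Sigma$ of $\Sigma$ that satisfies (i)--(iv) of Theorem \ref{th:main} with these $k$ and $\varepsilon$.
\end{Theorem}
\begin{proof}
We extract Gramians from the certificate as in \cite{kavranoglu,bdg}. Partition $X$ according to $(x,x_a)$, and put
\[
Q=X_{11},\qquad\Delta=X_{12}X_{22}^{-1}X_{21},\qquad Z=Q-\Delta,
\]
with $\Delta=0$ if $k=0$. Then $Z>0$, $\Rank\Delta\le k$, and $|x|_Z^2$ is the minimum of $|(x,x_a)|_X^2$ over $x_a$.

Setting $x_a=0$ and $u=0$ in \eqref{eq:cert} gives \eqref{eq:Q}. Choosing instead the minimizing $x_a$ gives
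\[
|\tilde Ax+Bu|_Z^2\le|x|_Z^2+\varepsilon^2|u|^2,
\]
which is \eqref{eq:P} for $P=\varepsilon^2Z^{-1}$. So $(P,Q)$ are $\rho$-Gramians with $Q-\varepsilon^2P^{-1}=\Delta$.

Choose $V$ of full column rank with
\[
\IM V=\IM(Q^{-1}\Delta)+\mathscr R_N+Q^{-1}\mathscr O_M^\perp,
\]
and take $W$ as in Lemma \ref{lem:flat}. This gives (i). The kernel of $W$ is the $Q$-orthogonal complement of $\IM V$, so it lies in $\mathscr O_M$. Lemmas \ref{lem:match}, \ref{lem:flat} and \ref{lem:schwarz} give (ii)--(iv).
\end{proof}

\begin{Remark}\label{rem:tail}
In this proof $PQ=\varepsilon^2(I+Z^{-1}\Delta)$ with $\Delta\ge0$. Hence $\sigma_{k+1}=\dots=\sigma_n=\varepsilon$ for these Gramians, provided $k<n$.
\end{Remark}

The matrix $\Lambda$ is needed only in the proof of Theorem \ref{th:main}. The computation itself is Algorithm \ref{alg}.

\begin{algorithm}[h]
\caption{Moment matching with an error bound\newline
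\textbf{Inputs:} $\Sigma$, $\rho$-Gramians $(P,Q)$, integers $k,N,M$.\newline
\textbf{Output:} $\bar\Sigma$ satisfying (i)--(iv) of Theorem \ref{th:main}.}
\label{alg}
\begin{algorithmic}
\STATE Transform $\Sigma$ to coordinates that balance $(P,Q)$.
\STATE Compute bases $V_R$ of $\mathscr R_N$ and $V_O$ of $\mathscr O_M^\perp$ by the Krylov iterations in \cite[Algorithms 1 and 2]{source}.
\STATE Let $V$ be an orthonormal basis of the image of $[\,e_1\ \cdots\ e_k\ \ V_R\ \ V_O\,]$.
\RETURN $\{(V^\tp A_iV,\ V^\tp B_i,\ C_iV)\}_{i=0}^{n_p}$.
\end{algorithmic}
\end{algorithm}

\begin{Remark}[Computation]
Given the Gramians, Algorithm \ref{alg} adds one balancing step and one orthogonalization to the procedure of \cite{source}. No Hankel matrix is formed. If $\mathbb P$ is a polytope, it suffices to impose \eqref{eq:gram} at its vertices, because the left sides of \eqref{eq:P} and \eqref{eq:Q} are convex in $p$. For fixed $\rho$, this is a finite system of linear matrix inequalities.
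\end{Remark}

\begin{Remark}[Further directions]
The proof of (ii)--(iv) uses only the inclusion $\supseteq$ in \eqref{eq:V}. Other vectors, such as those of a nice selection \cite{switched}, can therefore be added without weakening the bound. Each costs at most one state.
\end{Remark}

\section{EXAMPLES AND LOWER BOUNDS}\label{sec:ex}

All examples are analytic. Apart from the last, they are single-input single-output LTI systems, viewed as LPV-SS representations with constant matrices. We describe them by the transfer function $G(z)=zC(I-zA)^{-1}B$ in the delay variable $z$. We write $\|G\|_\infty$ for the supremum of $|G|$ on the unit disc, which is the induced $\ell_2$ norm.

We will use the following discretization twice. Let $F$ be Hurwitz and let $D>0$ be diagonal, with
\[
FD+DF^\tp+bb^\tp=0,\qquad F^\tp D+DF+c^\tp c=0.
\]
For $h>0$, put $S=(I-hF)^{-1}$ and
\begin{equation}\label{eq:cayley}
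A=S(I+hF),\quad B=\sqrt{2h}\,Sb,\quad C=\sqrt{2h}\,cS.
\end{equation}
Then $A$ is stable, and direct multiplication gives $ADA^\tp+BB^\tp=D=A^\tp DA+C^\tp C$.

The first two examples show that the choice of projection matters.

\begin{Example}[Loss of stability]\label{ex:unstable}
For $G(z)=z+2z^2$ we have $CB=1$ and $CAB=2$, so \eqref{eq:rank} holds with $N=0$. The model of \cite[Theorem 3]{source} has transfer function $z/(1-2z)$. Its error $d_1$ is infinite.
\end{Example}

\begin{Example}[Stability is not enough]
A standard way to preserve stability is to take $W=(V^\tp QV)^{-1}V^\tp Q$ with the given Gramian $Q$. For $0<\beta<1$, apply \eqref{eq:cayley} with $D=\diag(2,1)$ and
\[
F=\begin{bmatrix}-1/4&\beta\\-\beta&-\beta^2/2\end{bmatrix},\quad b=\begin{bmatrix}1\\\beta\end{bmatrix},\quad c=\begin{bmatrix}1&-\beta\end{bmatrix}.
\]
Take $V=B$ and $Q=D$. Since $b^\tp DFb=-(cb)^2/2$,
\[
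\bar A=1-h\frac{(cb)^2}{b^\tp Db}+O(h^2),\qquad\bar C\bar B=2h\,cb+O(h^2).
\]
So $\bar G(1)\to2(2+\beta^2)/(1-\beta^2)$ as $h\to0$. On the other hand, $\|G\|_\infty\le6$ by Theorem \ref{th:main} with $k=0$ and $N=M=-1$. The error can thus be arbitrarily large while the singular values remain $2$ and $1$. On the same space $\IM B$, the projection of Theorem \ref{th:main} has error at most $6$.
\end{Example}

We now turn to the lower bounds.

\begin{Theorem}\label{th:sharp}
Fix integers $k,N,\bar r\ge0$ and $M\ge-1$, and real numbers $\kappa,\delta>0$. In each item, $\Sigma$ can be taken to be a stable single-input single-output LTI system, while $\bar\Sigma$ ranges over all LPV-SS representations.
\begin{itemize}
\item[(a)] \emph{Order.} There are $\Sigma$, $\rho<1$ and $\varepsilon$ that satisfy \eqref{eq:rank} and the hypotheses of Theorems \ref{th:main} and \ref{th:upgrade}, with the following property. Every $(L-1)$-partial realization with $d_1(\Sigma,\bar\Sigma)\le\kappa\varepsilon$ has order at least $k+L\ge k+r_N+s_M$.
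\item[(b)] \emph{Constant in Theorem \ref{th:main}.} Let $\tau_1,\dots,\tau_\nu>0$ be distinct. There is $\Sigma$ with $\rho$-Gramians, for some $\rho<1$, such that $\{\sigma_{k+1},\dots,\sigma_n\}=\{\tau_1,\dots,\tau_\nu\}$ and $d_1(\Sigma,\bar\Sigma)\ge2\sum_j\tau_j-\delta$ whenever $\dim\bar\Sigma\le\bar r$.
\item[(c)] \emph{Constant in Theorem \ref{th:upgrade}.} There is $\Sigma$ for which the zero system is a $(\rho,1+\delta)$-certified approximant for some $\rho<1$, while every $0$-partial realization of order at most $\bar r$ has $d_1(\Sigma,\bar\Sigma)\ge2-\delta$.
\item[(d)] \emph{Exponent.} For every $\rho\in(0,1)$ there is $\Sigma$ with $\rho$-Gramians $(I,I)$ such that every $(L-1)$-partial realization of order at most $r_N+s_M$ has $d_1(\Sigma,\bar\Sigma)\ge\rho^L$.
\end{itemize}
\end{Theorem}

\begin{proof}
We start with three observations.

First, freeze $p$ at a point of $\mathbb P$. This turns $\bar\Sigma$ into an LTI model of the same order. It does not increase the error, and it preserves the matching of Markov parameters. So we may assume that $\bar\Sigma$ is LTI. Its transfer function $\bar G$ vanishes at $0$ and is a ratio of polynomials of degree at most $\dim\bar\Sigma$. Also, $r_N+s_M\le L$ for our systems.

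Second, we use the bounded real lemma \cite{zhou}: a stable LTI realization with $H_\infty$ norm less than $\varepsilon$ has a positive definite quadratic storage function for the gain $\varepsilon$. So if $G,G_0$ are stable and $\|G-G_0\|_\infty<\varepsilon$, then $G_0$ is a $(\rho,\varepsilon)$-certified approximant of $G$ for all $\rho$ close enough to $1$.

Third, let $f$ be rational of degree at most $\bar r$, with $\|f\|_\infty\le K$. Then, for $|\zeta|=1$ and $m\ge1$,
\begin{equation}\label{eq:avg}
\Big|\frac1m\sum_{z^m=\zeta}\RE f(z)-\RE f(0)\Big|\le\frac{4\bar rK}{m}.
\end{equation}
Indeed, each level set of $\RE f$ on the circle is the zero set of a trigonometric polynomial of degree at most $\bar r$. So $\RE f$ is constant or takes each value at most $2\bar r$ times. Its total variation is therefore at most $4\bar rK$. Its mean over the circle is $\RE f(0)$, and \eqref{eq:avg} is the usual bound for a Riemann sum.

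\emph{Proof of (a).}
For $a,\eta\in(0,1)$ put $\psi_0=(1-az)^k$, $G_0=1/\psi_0-1$, and
\[
G=G_0+\eta z^L+\eta'z^{N+1},\qquad0\le\eta'\le\eta^2.
\]
The determinant of the Hankel matrix $[CA^{i+j}B]_{i,j=0}^N$ of $G$ is a polynomial in $\eta'$ with leading coefficient $\pm1$. Choose $\eta'$ so that it is nonzero. Then \eqref{eq:rank} holds.

Put $\varepsilon=2\eta$. By the second observation, $G_0$ is a $(\rho,\varepsilon)$-certified approximant of order $k$ for some $\rho<1$. It remains to prove the order bound for some $a,\eta$. Applied to $\bar\Sigma=\Sigma$, that bound gives $n>k$, and Remark \ref{rem:tail} then supplies the hypotheses of Theorem \ref{th:main}.

Suppose that the bound fails for all $a,\eta$. Then there are $\bar G=\phi/\psi$, in lowest terms, with $\psi(0)=1$ and $\deg\phi,\deg\psi\le k+L-1$, such that
\[
\|G-\bar G\|_\infty\le2\kappa\eta,\qquad\bar G-G=O(z^{L+1}).
\]
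Since $\bar G$ is bounded on the disc, $\psi=\prod_{i=1}^{k+L-1}(1-\alpha_iz)$ with $|\alpha_i|\le1$. The polynomial
\[
f=\eta^{-1}\psi\psi_0(\bar G-G_0)=\eta^{-1}\big(\psi_0(\phi+\psi)-\psi\big)
\]
has degree at most $2k+L-1$. It satisfies $|f|\le(2\kappa+2)|\psi\psi_0|$ on the closed disc.

Fix $a$, and let $\eta\to0$ along a sequence for which $f$ and the $\alpha_i$ converge. Since $\psi_0$ divides $\psi+\eta f$, it divides the limit of $\psi$. That limit is therefore bounded by $2^{L-1}|\psi_0|$ on the closed disc. Since $\eta'/\eta\to0$, the matching condition shows that the limit of $f$ is $z^Lf_a$, where $f_a$ is a polynomial with $f_a(0)=1$. Moreover, $\deg f_a\le2k-1$ and
\[
|f_a(z)|\le2^L(\kappa+1)|1-az|^{2k}\quad\text{for }|z|=1.
\]
For $k=0$ the degree bound is already a contradiction. Otherwise let $a\to1$ along a sequence for which $f_a$ converges. The limit has degree at most $2k-1$, equals $1$ at $z=0$, and vanishes to order at least $2k$ at $z=1$. This is impossible.

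\emph{Proof of (b).}
We begin with a classical example for which the balanced truncation bound is nearly attained. Use \eqref{eq:cayley} with $D=\diag(\tau_j)$, $b=c^\tp=(1,\dots,1)^\tp$, and the negative definite Cauchy matrix $F=-[1/(\tau_i+\tau_j)]$. Then $A=A^\tp$ and $C=B^\tp$. The transfer function $g$ satisfies
\[
g(1)=\tr\big((I-A)^{-1}(D-ADA)\big)=\tr\big((I+A)D\big),
\]
which tends to $2\sum_j\tau_j$ as $h\to0$.

Realize $G(z)=g(z^m)$ by
\[
x_1^+=Ax_m+Bu,\quad x_{i+1}^+=x_i\ \ (i<m),\quad y=Cx_m.
\]
This system has $1$-Gramians $P=Q=I_m\otimes D$. We claim that
\[
\|G-\bar G\|_\infty\ge g(1)-8\bar r\|g\|_\infty/m.
\]
This is clear if the left side exceeds $\|g\|_\infty$. Otherwise $\|\bar G\|_\infty\le2\|g\|_\infty$. The claim then follows from \eqref{eq:avg} with $f=\bar G$ and $\zeta=1$, because $\bar G(0)=0$ and $G=g(1)$ at every $m$th root of unity.

Choose $h$ small and then $m$ large. Multiplying the state matrix by $\rho<1$ turns the Gramians into $\rho$-Gramians, and it changes $G$ arbitrarily little when $\rho$ is close to $1$. Finally, append $k$ disconnected states with zero dynamics and with Gramian entries larger than every $\tau_j$.

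\emph{Proof of (c).}
For $0<a<1$, let $\theta(z)=(a+z)/(1+az)$ and $G(z)=z\theta(z^m)$. Then $\|G\|_\infty=1$, so the zero system is certified as claimed. For a $0$-partial realization, the function $f=\bar G/z$ satisfies $f(0)=a$. We may assume $\|G-\bar G\|_\infty\le2$, so that $\|f\|_\infty\le3$. Since $\theta(-1)=-1$, applying \eqref{eq:avg} with $\zeta=-1$ gives
\[
\|G-\bar G\|_\infty\ge1+a-12\bar r/m.
\]
Take $a$ close to $1$ and $m$ large.

\emph{Proof of (d).}
Let $A$ be $\rho$ times the downward shift on $\R^{L+1}$, and let $B=e_1$ and $C=e_{L+1}^\tp$. Then $(I,I)$ are $\rho$-Gramians and $G=\rho^Lz^{L+1}$. A model of order at most $L$ whose first $L$ Markov parameters vanish has $\bar G=0$, by the Cayley--Hamilton theorem.
\end{proof}

The last example explains the assumption of quadratic stability.

\begin{Example}[Exponential stability does not suffice]
We construct an exponentially stable $\Sigma$ that has no exponentially stable $1$-partial realization of order at most $r_1$.

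Let $w_1,w_2,w_3\in\R^2$ be the vertices of an equilateral triangle of side $2$ centered at $0$, so that $|w_j|=2/\sqrt3$. Put $\omega_j=w_j/|w_j|$ and $v_j=(w_j,1)\in\R^3$. Define a norm on $\R^3$ by
\[
\|x\|_*=\min\Big\{|w|+\sum_j|c_j|:\ x=(w,0)+\sum_jc_jv_j\Big\}.
\]
If $\sum_jc_j=0$, then $|\sum_jc_jw_j|\le\sum_j|c_j|$, because the triangle has diameter $2$. Hence $\|(w,0)\|_*=|w|$. Also $\|v_j\|_*\le1$.

Let $J$ be the rotation by $\pi/2$ and let $\alpha=0.96$. The maps
\[
F_0w=\alpha(Jw,0),\qquad F_jw=\alpha(\omega_j^\tp w)v_j\quad(j=1,2,3)
\]
all satisfy $\|F_jw\|_*\le\alpha|w|$. A finite net in the dual unit sphere gives a linear map $E:\R^3\to\R^n$ with $0.99\|x\|_*\le\|Ex\|_\infty\le\|x\|_*$, where $\|\cdot\|_\infty$ is now the maximum norm. Apply the Hahn--Banach theorem row by row to extend $E(w,0)\mapsto EF_jw$ to a matrix $\hat A_j$ on $\R^n$ of induced maximum norm at most $\alpha/0.99<1$.

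Let $\mathbb P\subset\R^3$ be a simplex with vertices $p^0,\dots,p^3$, and define $A(p)$ affinely by $A(p^j)=\hat A_j$. Put $Bu=E(u,0)$, and let $C$ be a left inverse of $E$. This system is exponentially stable. Since $\mathscr R_1=\IM E$, we have $r_1=3$.

Let $\bar\Sigma$ be a $1$-partial realization of order at most $3$, and put $K_j=\bar A(p^j)$. Then
\[
\bar C(p^0)\bar B(p^0)u=(u,0),\qquad\bar C(p^0)K_j\bar B(p^0)=F_j.
\]
So $\bar C(p^0)$ maps onto $\R^3$, and we may choose coordinates in which it is $I$. In these coordinates, $K_j(w,0)=F_jw$.

Suppose that $\bar\Sigma$ is exponentially stable. Then the supremum of $|K_{j_1}\cdots K_{j_m}x|$ over all products, including the empty one, is a norm that no $K_j$ increases. The matrix $K_0$ is block triangular, and $\alpha J$ has no real eigenvalue. Hence $K_0$ has an eigenvector $(w_0,1)$ with a real eigenvalue $a$. Since $\sum_j\omega_j=0$, there is $j\ge1$ with $\omega_j^\tp w_0\le0$. For this $j$,
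\[
K_j(a^2I-K_0^2)v_j=\alpha(a^2+\alpha^2)\Big(\frac2{\sqrt3}-\omega_j^\tp w_0\Big)v_j.
\]
Taking norms gives $\frac2{\sqrt3}\alpha(a^2+\alpha^2)\le a^2+1$. As $a^2+\alpha^2\ge\alpha^2(a^2+1)$, it follows that $\alpha^3\le\sqrt3/2<0.87$. But $\alpha^3>0.88$, a contradiction.
\end{Example}

\section{CONCLUSIONS}

For quadratically stable affine LPV-SS representations, exact moment matching is compatible with stability and with the error bound of balanced truncation. It suffices to project orthogonally, in balanced coordinates, onto the dominant directions together with the Krylov spaces. Each matched length multiplies the bound by the decay rate of the Gramians. The order, the constant and the exponent are each optimal in the worst case. For systems that are exponentially but not quadratically stable, more states can be necessary, and we have not determined how many.

\end{document}
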